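\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\AS}{\mathcal{AS}}

\title{Which games are open shop scheduling games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Open shop scheduling games with unit execution times and unit weights are known to be balanced. This paper proves a converse. Suppose that players may own several jobs, that the number of machines is unrestricted, and that initial starting times are integers. Then the games that arise are exactly the monotonic integer valued games with an integer core allocation. This holds for each of the three main definitions of admissible rearrangement, under which jobs outside a coalition keep their predecessors. For the most permissive of the three we also study the model with one job per player. There, every monotonic integer valued game occurs as a subgame, and computing the worth of a single player is NP-hard.
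\end{abstract}

\section{Introduction}

In an \emph{open shop} \citep{gs76} every job has to visit every machine, in any order, and cannot be on two machines at once. When the jobs belong to different players and an initial schedule is in place, a coalition can reduce its waiting costs by rearranging operations in ways that respect the rights of the others. These savings define a cooperative game.

This approach to scheduling goes back to \citet{cpt89}, who show that one-machine sequencing games with linear costs are convex. With general weakly increasing costs the games are still $\sigma$-component additive, and hence balanced \citep{cetal94}. In both cases stable allocations exist because the games have a strong structure.

The open shop scheduling games of \citet{acs21} are different. For unit execution times and weights, these authors prove that the average of certain machine-based allocations lies in the core. Yet they also find a 13-player game that is not superadditive, and their proof works with schedules and uses no structural property of the game. This suggests a question. Do unit open shop scheduling games have some further structure, still undetected, or is balancedness all that can be said about them?

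For other models, questions of this kind have classical answers. Market games are the totally balanced games \citep{ss69}, and flow games are the non-negative totally balanced games \citep{kz82}. To reach all non-negative balanced games, \citet{cdt89} let each arc of a network be controlled by a committee, so that simple games become part of the data. We know of no such result for sequencing games. The data of a unit open shop are much poorer: all jobs are identical, all machines are identical, and only the initial schedule tells them apart.

Our main result, Theorem~\ref{thm:main}, answers the question when a player may own several jobs, as in the one-machine models of \citet{cetal06} and \citet{eetal08}, and pays the sum of their completion times. With integer initial starting times and any number of machines, a game arises from a unit open shop if and only if it is monotonic, integer valued, and has an integer core allocation. A single semi-active initial schedule represents the game under all three main definitions of admissible rearrangement in \citet{acs21}, and their allocation can be made to equal any prescribed integer core allocation. In particular, every balanced game with rational worths is strategically equivalent to such a game.

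Some freedom in the number of jobs is necessary (Example~\ref{ex:two}). With one job per player we characterize the subgames instead. Under the most permissive of the three definitions they are exactly the monotonic integer valued games, balanced or not (Theorem~\ref{thm:sub}). Under the same definition it is NP-hard to compute the worth of one player, although a core allocation is given by a formula (Theorem~\ref{thm:hard}).

Two of our tools adapt familiar ideas. We extend a partial schedule to a complete one, much as partial Latin squares are embedded in larger Latin squares \citep{e60}, starting from a cyclic schedule like those of \citet{aa84}. We also encode combinatorial constraints by making jobs unavailable at chosen times, as is done for timetables by \citet{eis76}. The additional difficulty here is that every auxiliary job belongs to some player, so it stops being an obstacle once that player joins the coalition.

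Section~\ref{sec:games} recalls the games and derives the necessary conditions. Section~\ref{sec:plans} explains how to build an open shop around a partial schedule. Section~\ref{sec:main} proves the characterization, and Section~\ref{sec:single} treats the case of one job per player.

\section{Unit open shop scheduling games}
\label{sec:games}

Let $N$ be a set of $n$ jobs and $M$ a set of $m$ machines. Each job has one operation of length one on each machine. We call the time interval $[t-1,t]$ \emph{period} $t$. A \emph{schedule} $s$ assigns a period $t\in\{1,2,\ldots\}$ to every operation, so that two operations of the same job, or on the same machine, get different periods.\footnote{\citet{acs21} allow real starting times. If the initial starting times are integers, this makes no difference: rounding all starting times of an admissible schedule down preserves feasibility, the scheme and admissibility, and increases no completion time. Semi-active schedules always have integer starting times.} The completion time $C_z(s)$ of job $z$ is the last period in which it is processed. Hence $C_z(s)\geq m$, with equality if and only if $z$ is processed in each of the periods $1,\ldots,m$.

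The \emph{position} of job $z$ in the processing order of machine $j$ is denoted by $\sigma^j(z)$, and $\sigma=(\sigma^j)_{j\in M}$ is the \emph{scheme} of $s$. The period of an operation is never smaller than its position. A schedule is \emph{semi-active} if no single operation can be moved to an earlier period without changing the scheme or losing feasibility.

A \emph{unit open shop problem} is a triplet $(N,M,s_0)$, where $s_0$ is an initial schedule with scheme $\sigma_0$. Given $T\subseteq N$, consider the following conditions on a schedule $s$ with scheme $\sigma$, each imposed for all $z\in N\setminus T$:
\begin{align}
&\text{on every machine, $z$ has the same predecessors in $\sigma$ as in $\sigma_0$;}\label{c1}\\
&\text{every operation of $z$ has the same period in $s$ as in $s_0$;}\label{c2}\\
&\text{no operation of $z$ is later in $s$ than in $s_0$;}\label{c3}\\
&C_z(s)\leq C_z(s_0).\label{c4}
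\end{align}
For $k\in\{2,3,4\}$, let $\AS^k(T)$ be the set of schedules that satisfy \eqref{c1} and $(k)$, and let
\[
v^k(T)=\max_{s\in\AS^k(T)}\ \sum_{z\in T}\big(C_z(s_0)-C_z(s)\big).
\]
These are the three games of \citet{acs21}. Since $\AS^2(T)\subseteq\AS^3(T)\subseteq\AS^4(T)$, we have $v^2\leq v^3\leq v^4$.

A \emph{game} $(P,w)$ consists of a finite non-empty set $P$ and a function $w:2^P\to\mathbb{R}$ with $w(\emptyset)=0$. It is \emph{monotonic} if $w(R)\leq w(S)$ whenever $R\subseteq S$. Writing $x(S)=\sum_{i\in S}x_i$, its \emph{core} $C(w)$ is the set of $x\in\mathbb{R}^P$ with $x(P)=w(P)$ and $x(S)\geq w(S)$ for all $S\subseteq P$. The game is \emph{balanced} if $C(w)\neq\emptyset$. A \emph{subgame} is the restriction of a game to the subsets of some coalition.

\begin{theorem}[\citealp{acs21}]
\label{thm:acs}
For every unit open shop problem and every $k\in\{2,3,4\}$, the core of $(N,v^k)$ contains the average machine-based allocation
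\[
\bar\mu_z=C_z(s_0)-\sum_{j\in M}\left\lceil\frac{\sigma_0^j(z)}{m}\right\rceil,\qquad z\in N.
\]
\end{theorem}

Note that $\bar\mu_z=C_z(s_0)-m$ when $n\leq m$.

Now let $P=\{1,\ldots,p\}$ be a set of players. An \emph{ownership} is a partition $(N_i)_{i\in P}$ of $N$ into non-empty sets. A coalition $S\subseteq P$ controls the jobs in $N_S=\bigcup_{i\in S}N_i$, and the \emph{unit open shop scheduling games with repeated players} are
\[
w^k(S)=v^k(N_S),\qquad S\subseteq P,\quad k\in\{2,3,4\}.
\]

\begin{proposition}
\label{pro:nec}
The games $(N,v^k)$ and $(P,w^k)$, $k\in\{2,3,4\}$, are monotonic and integer valued, and have an integer core allocation.
\end{proposition}

\begin{proof}
Completion times are integers. If $T\subseteq T'$, then a schedule in $\AS^k(T)$ belongs to $\AS^k(T')$ and increases the completion time of no job in $T'\setminus T$. So $v^k$ and $w^k$ are monotonic. By Theorem~\ref{thm:acs}, the integer vector $\bar\mu$ lies in $C(v^k)$, and therefore $(\bar\mu(N_i))_{i\in P}$ lies in $C(w^k)$.
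\end{proof}

The following example shows that these conditions are not sufficient if every player must own exactly one job.

\begin{example}
\label{ex:two}
Let $N=\{1,2\}$, with $M$ and $s_0$ arbitrary. Suppose that each job is first on some machine. Let each job begin with the machines on which it is first, and then visit the others in the order in which the other job did. For instance, if $m=3$ and job 1 is first on two machines, we obtain
\begin{center}
\begin{tabular}{c|c|c|c|}
\cline{2-4}
$m_1$ & 1 & 2 & \\ \cline{2-4}
$m_2$ & & 1 & 2 \\ \cline{2-4}
$m_3$ & 2 & & 1 \\ \cline{2-4}
\end{tabular}.
\end{center}
Both jobs finish at $m$. If instead one job is first on all machines, the other can follow it one period behind. They finish at $m$ and $m+1$, and neither can do better under $\sigma_0$. In both cases the schedule belongs to $\AS^4(\{1\})\cap\AS^4(\{2\})$ and is within one unit of optimal. Hence
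\[
v^4(\{1,2\})\leq v^4(\{1\})+v^4(\{2\})+1 .
\]
\end{example}

\section{Completing a partial schedule}
\label{sec:plans}

We shall prescribe only a few operations at the beginning of the initial schedule. The remaining ones must be placed so that they neither help nor hinder a coalition.

Fix positive integers $K$ and $E$, and put $L=K+E$. A \emph{plan} consists of a finite non-empty set $J$ of jobs, a finite set $Q$ of machines, a \emph{lag} $e_z\in\{0,\ldots,E\}$ for every $z\in J$, and periods for some of the operations in $J\times Q$, called the \emph{planned} operations. The planned operations of job $z$ have distinct periods in $\{e_z+1,\ldots,L\}$, and those on one machine have distinct periods as well.

\begin{lemma}
\label{lem:complete}
For every plan there is a unit open shop problem $(N,M,s_0)$ with $J\subseteq N$, $Q\subseteq M$ and $n\leq m$, in which every job of $N\setminus J$ is given lag $0$ and a \emph{rank} in $\{1,\ldots,K\}$, such that the following hold in $s_0$.
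\begin{enumerate}[(a)]
\item Every job $z$ is processed in periods $e_z+1,\ldots,e_z+m$.
\item The planned operations have their planned periods. Up to period $L+E$, the machines in $Q$ process nothing else.
\item If an operation of a job in $J$ has period $t>L$, then its machine is idle in periods $t-E,\ldots,t-1$.
\item For every $\theta\in\{1,\ldots,K\}$, each operation as in (c) is preceded on its machine by a job of rank $\theta$ whose position is at least $\theta$.
\end{enumerate}
The problem can be constructed in time polynomial in $|J|$, $|Q|$ and $L$.
\end{lemma}

\begin{proof}
Write $J=\{1,\ldots,q\}$, and put $H=3L+|Q|$ and $m=(q+2)H$. Let $M=\{1,\ldots,m\}$, with machine numbers read modulo $m$. Identify $Q$ with the machines
\[
j_g=(q+1)H+2L+g,\qquad g=1,\ldots,|Q|.
\]
For $0\leq z\leq q$ and $1\leq\theta\leq K$, add a job $[z,\theta]$ of rank $\theta$. Define offsets by
\[
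\phi(z)=zH\quad(z\in J),\qquad \phi([z,\theta])=zH+L+1-\theta .
\]
As $E+1\leq L+1-\theta\leq L$, the offsets are distinct elements of $\{1,\ldots,qH+L\}$. In particular $n\leq m$.

Let $s^*$ be the cyclic schedule in which every job $z\in N$ visits machine $t+\phi(z)$ in period $t$, for $e_z<t\leq e_z+m$. It is feasible and satisfies (a). In $s^*$, job $z$ visits $j_g$ in period $j_g-\phi(z)>H+L$.

For every planned operation $(z,j_g)$, with planned period $t$, exchange the periods of the operations of $z$ on machines $j_g$ and $zH+t$. The former moves to period $t$. The latter, which we call \emph{displaced}, moves to period $t'=j_g-zH>H+L$. Different exchanges involve different operations, and the displaced operations lie on distinct machines outside $Q$. Let $s_0$ be the result. It satisfies (a) and (b), and there is no clash on the machines in $Q$.

To check the other machines, call the residue of $j-t$ modulo $H$ the \emph{diagonal} of machine $j$ in period $t$. The schedule $s^*$ uses only the diagonals $0$ and $E+1,\ldots,L$. For a displaced operation as above and $0\leq d\leq E$, the diagonal of machine $zH+t$ in period $t'-d$ is
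\[
H+t+d-2L-g\in\{L+1,\ldots,H-1\}.
\]
Hence $s_0$ is feasible, and (c) holds for displaced operations. Any other operation of a job in $J$ after period $L$ lies on diagonal $0$. The $E$ preceding periods of its machine lie on the diagonals $1,\ldots,E$, which contain no operation of $s^*$ and no displaced operation. By (b), these periods contain no planned operation either. This proves (c).

Finally, consider an operation of $z\in J$ after period $L$. If it is not displaced and has period $t$, then $[z,\theta]$ visits its machine in period $t-(L+1-\theta)$. This period is smaller than $t$ and lies in $\{1,\ldots,m\}$, because $L<t\leq m+E$. If it is displaced to period $t'$ on machine $zH+t$, then $[z-1,\theta]$ visits that machine in period $H+t-(L+1-\theta)$, which is positive and smaller than $t'$. In both cases jobs of ranks $1,\ldots,K$ precede the operation, in this order. This proves (d).
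\end{proof}

Properties (b) and (c) let us turn a gain at the beginning of the schedule into an earlier completion time. Suppose that the planned operations have been rearranged within periods $1,\ldots,L$, and that a job $z\in J$ is now free in the last $d\leq E$ of these periods. Then all operations of $z$ after period $L$ can be advanced by $d$ periods. Each moves into the idle stretch just before it, so the scheme does not change, and several jobs can do this simultaneously. We call this \emph{advancing the tail} of $z$.

Our plans use auxiliary jobs called \emph{guards}, each with lag $0$ and a rank in $\{1,\ldots,K\}$. The jobs added in Lemma~\ref{lem:complete} also count as guards. The others belong to $J$ and come from the following three devices.
\begin{itemize}
\item A machine \emph{opens at} $t\leq K+1$ if, in each period $\theta<t$, a new guard of rank $\theta$ is planned on it.
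\item A machine \emph{closes at} $t<K$ if its last planned operation has period $t+1$ and belongs to a new guard of rank $t+1$. In each of the periods $t+2,\ldots,L$, this guard is planned on a new machine that opens at $t+2$.
\item A job is \emph{pinned at} $t<K$ if it is planned in period $t$ on a new machine that opens and closes at $t$.
\end{itemize}
A period $\theta\leq K$ is \emph{guarded against} $T\subseteq N$ if $T$ contains no guard of rank $\theta$.

\begin{lemma}
\label{lem:guard}
Let $(N,M,s_0)$ be obtained from a plan by Lemma~\ref{lem:complete}, and let $T\subseteq N$ and $s\in\AS^4(T)$.
\begin{enumerate}[(a)]
\item Let $\theta$ be guarded against $T$. Consider an operation of a job in $J$ whose initial period exceeds $\theta$. If that period exceeds $L$, or if the machine opens at some $t>\theta$, then its period in $s$ exceeds $\theta$.
\item If a machine closes at $t$ and $t+1$ is guarded against $T$, then the operations planned on it up to period $t$ are processed by period $t$ in $s$.
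\item If a job is pinned at $t\geq2$, and $t-1$ and $t+1$ are guarded against $T$, then the pinned operation has period $t$ in $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In $s_0$ the operation is preceded by a guard of rank $\theta$ whose position is at least $\theta$. This guard is not in $T$. By \eqref{c1}, it keeps its position and still precedes the operation in $s$.

(b) Let $z\notin T$ be the guard that closes the machine. Since $C_z(s_0)=m$, condition \eqref{c4} forces $z$ to be processed in every period $1,\ldots,m$ of $s$. By (a), the operations of $z$ that are initially after period $t+1$ remain so. Its other $t+1$ operations must therefore fill periods $1,\ldots,t+1$. One of them is the operation on the given machine, and by \eqref{c1} its predecessors are processed by period $t$.

(c) This follows from (a) and (b).
\end{proof}

\section{Characterization of the games}
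\label{sec:main}

Fix a monotonic integer valued game $(P,w)$ and an integer vector $x\in C(w)$. Note that $x_i\geq w(\{i\})\geq0$. We construct a plan with $E=1$, together with an ownership.

Player $i$ receives $x_i$ \emph{late} jobs, which have lag $1$. All other jobs have lag $0$. Thus only late jobs can gain, and each can gain at most one unit. To ensure $N_i\neq\emptyset$, we also give every player a job with no planned operation.

A \emph{test} is a pair $(S,A)$, where $S\subseteq P$ and $A$ is a set of $w(S)+1$ late jobs owned by members of $S$. There are only $x(P)=w(P)$ late jobs, so $S\neq P$. The purpose of the test is to prevent $S$ from finishing all the jobs in $A$ at time $m$.

For each test, write $A=\{u_1,\ldots,u_r\}$ and choose a period $h_1$. Put
\[
h_\ell=h_1+2(\ell-1)\quad(1\leq\ell\leq r),\qquad I=\{h_1-1,\ldots,h_r+p+2\}.
\]
We call $h_\ell$ a \emph{critical period} of $u_\ell$. We choose $K\geq3$ and the periods $h_1$ so that the intervals $I$ of different tests are disjoint subsets of $\{3,\ldots,K\}$. For each test we pick one player outside $S$, and give her all guards whose rank lies in $I$. Any remaining guards go to player 1. In this way, \emph{every period of $I$ is guarded against $N_S$}.

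Each test contributes the following operations to the plan.
\begin{enumerate}[(P1)]
\item For $1\leq\ell<r$ there are a new job $y_\ell$, with the same owner as $u_\ell$, and a new \emph{shared} machine $c_\ell$ that opens at $h_\ell$ and closes at $h_\ell+4$. It processes $y_\ell$ in period $h_\ell$, $u_\ell$ in period $h_\ell+1$, and $u_{\ell+1}$ in period $h_\ell+4$.
\item For $1\leq\ell<r$, job $u_{\ell+1}$ is pinned at $h_\ell+1$, and job $y_\ell$ is pinned at $h_\ell+1$, $h_\ell+3$ and $h_\ell+4$. In period $h_\ell+2$, job $y_\ell$ is on a new machine with no other planned operation.
\item For every $i\in P\setminus S$ there is a new \emph{bypass} machine $b_i$ that opens at $h_r$. It processes a new job of player $i$ in period $h_r+1$, and $u_r$ in period $h_r+2+i$.
\end{enumerate}
So far no late job is planned in one of its critical periods. For a late job $u$, let $\eta_1<\eta_2<\cdots$ be the list of its critical periods in all tests, followed by $L$.
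\begin{enumerate}[(P1)]
\setcounter{enumi}{3}
\item In each period $\eta_\nu$, job $u$ has a \emph{link} operation on a new machine. For $\nu\geq2$ this machine opens at $\eta_{\nu-1}+1$. For $\nu=1$ its only other planned operation has period $2$ and belongs to a new job with the same owner as $u$.
\item In every period $t\in\{2,\ldots,L\}$ in which it is not yet planned, $u$ is on a new machine that opens at $t$.
\end{enumerate}
No job or machine is planned twice in one period. Let $(N,M,s_0)$ be the problem that Lemma~\ref{lem:complete} associates with this plan.

\begin{example}
Let $P=\{1,2,3,4\}$ and $w(S)=|S\cap\{1,2,3\}|$, except that $w(\{1,2,3\})=2$. Take $x=(1,1,1,0)$, and let $u_i$ be the late job of player $i$. The only test has $S=\{1,2,3\}$, and the guards with rank in $I$ belong to player 4. With critical periods $4$, $6$ and $8$, the shared and bypass machines are as follows. A dot is a guard and $z$ is a job of player 4.
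\begin{center}
\begin{tabular}{c|*{12}{c|}}
\cline{2-13}
period & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12 & 13 & 14\\ \cline{2-13}
$c_1$ & $\bullet$ & $y_1$ & $u_1$ & & & $u_2$ & $\bullet$ & & & & & \\ \cline{2-13}
$c_2$ & $\bullet$ & $\bullet$ & $\bullet$ & $y_2$ & $u_2$ & & & $u_3$ & $\bullet$ & & & \\ \cline{2-13}
$b_4$ & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & $\bullet$ & & $z$ & & & & & $u_3$\\ \cline{2-13}
\end{tabular}
\end{center}
Without player 4, a late job can gain only if one of its operations in this table is done by its critical period. Coalition $\{1,3\}$ achieves this for both of its late jobs:
\begin{center}
\begin{tabular}{c|*{9}{c|}}
\cline{2-10}
period & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11\\ \cline{2-10}
$c_1$ & $\bullet$ & $u_1$ & & $y_1$ & & $u_2$ & $\bullet$ & & \\ \cline{2-10}
$c_2$ & $\bullet$ & $\bullet$ & $\bullet$ & $y_2$ & $u_2$ & $u_3$ & & & $\bullet$\\ \cline{2-10}
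\end{tabular}
\end{center}
Job $y_1$ now occupies period $6$ on $c_1$, which $u_2$ would need. Each shared machine can help only one late job, so all three can gain only if player 4 lets $u_3$ overtake $z$.
\end{example}

The next two lemmas show that the same happens in general.

\begin{lemma}
\label{lem:upper}
For every $S\subseteq P$, $v^4(N_S)\leq w(S)$.
\end{lemma}

\begin{proof}
Otherwise there are a schedule $s\in\AS^4(N_S)$ and a set $A$ of $w(S)+1$ late jobs in $N_S$ that all finish at $m$ in $s$. Then $(S,A)$ is a test, and we use its notation. Lemma~\ref{lem:guard} applies to all periods of its interval $I$.

Fix $\ell$. In $s$, job $u_\ell$ completes $h_\ell$ operations by period $h_\ell$, while in $s_0$ it completes only $h_\ell-1$. So some operation of $u_\ell$ with initial period greater than $h_\ell$ is processed by period $h_\ell$ in $s$. We claim that it lies on a shared machine of this test.

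By Lemma~\ref{lem:guard}(a), its initial period is at most $L$, so it is planned. The same lemma excludes every machine that opens at some $t>h_\ell$. This rules out the operations in (P5) and those of later tests. It also rules out link operations, since $\eta_\nu>h_\ell$ implies $\nu\geq2$ and $\eta_{\nu-1}\geq h_\ell$. The operations of earlier tests, and the pinned operation of $u_\ell$ in this test, are initially before $h_\ell$. Finally, on a bypass machine $b_i$ of this test, $u_r$ follows a job in position $h_r$ that belongs to $i\notin S$. By \eqref{c1}, it cannot be processed there by period $h_r$. This proves the claim.

There are $r$ jobs in $A$ and only $r-1$ shared machines. Hence, for some $\ell$, machine $c_\ell$ processes $u_\ell$ by period $h_\ell$ and $u_{\ell+1}$ by period $h_{\ell+1}=h_\ell+2$. By Lemma~\ref{lem:guard}(a) and (b), the operations of $u_\ell$, $u_{\ell+1}$ and $y_\ell$ on $c_\ell$ all lie in periods $h_\ell,\ldots,h_\ell+4$. So $u_\ell$ takes period $h_\ell$. By Lemma~\ref{lem:guard}(c), $u_{\ell+1}$ is on another machine in period $h_\ell+1$, so it takes period $h_\ell+2$. This leaves the periods $h_\ell+1$, $h_\ell+3$ and $h_\ell+4$ for $y_\ell$. But $y_\ell$ is pinned at all three, which contradicts Lemma~\ref{lem:guard}(c).
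\end{proof}

\begin{lemma}
\label{lem:lower}
For every $R\subseteq P$, $v^2(N_R)\geq w(R)$.
\end{lemma}

\begin{proof}
Since $0\leq w(R)\leq x(R)$, we can choose a set $U$ of $w(R)$ late jobs in $N_R$. We describe a schedule in $\AS^2(N_R)$ in which the jobs in $U$ finish at $m$ and all other completion times are unchanged.

We first rearrange the machines of each test $(S,A)$, so that every $u_\ell\in A\cap U$ brings one operation forward to its critical period $h_\ell$. To this end we define an index $\ell^*$.

\medskip
\noindent\emph{Case 1: $A\not\subseteq U$.} Choose $\ell^*$ with $u_{\ell^*}\notin U$.

\medskip
\noindent\emph{Case 2: $A\subseteq U$.} Then $w(R)\geq|A|>w(S)$. By monotonicity, there is a player $i\in R\setminus S$. Put $\ell^*=r$, and move $u_r$ to the idle period $h_r$ of $b_i$. It overtakes only a job of player $i$.

\medskip
In both cases, treat each $u_\ell\in U$ with $\ell\neq\ell^*$ as follows.
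\begin{itemize}
\item If $\ell<\ell^*$, exchange the periods $h_\ell$ and $h_\ell+2$ of the two corresponding operations of $y_\ell$, and move $u_\ell$ to period $h_\ell$ on $c_\ell$. It overtakes only $y_\ell$, which has the same owner.
\item If $\ell>\ell^*$, move $u_\ell$ to the idle period $h_\ell$ of $c_{\ell-1}$. It overtakes no job.
\end{itemize}
Moves of the first kind use shared machines with index below $\ell^*$, and moves of the second kind use those with index at least $\ell^*$. So no machine is used by two moves.

Now fix $u\in U$. For each of its critical periods $\eta_\nu$, we have moved one of its operations to $\eta_\nu$ from a period $t_\nu$ with $\eta_\nu<t_\nu<\eta_{\nu+1}$. Move the link operation of period $\eta_1$ to period $1$, in which both $u$ and the machine are free. It overtakes only a job with the same owner. For each critical period $\eta_\nu$, move the link operation of period $\eta_{\nu+1}$ to period $t_\nu$. Its machine is idle then, because it opens at $\eta_\nu+1$. Job $u$ now has exactly one operation in each of the periods $1,\ldots,L-1$ and none in period $L$. After advancing its tail by one period, it finishes at $m$.

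The resulting schedule is feasible. Only jobs in $N_R$ have been moved or overtaken, so \eqref{c1} and \eqref{c2} hold. The savings are $|U|=w(R)$.
\end{proof}

Together these lemmas give the converse of Proposition~\ref{pro:nec}.

\begin{theorem}
\label{thm:main}
Let $(P,w)$ be a game and $k\in\{2,3,4\}$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are a unit open shop problem with integer initial starting times and an ownership $(N_i)_{i\in P}$ such that $w^k=w$.
\item The game $w$ is monotonic and integer valued, and has an integer core allocation.
\end{enumerate}
Moreover, if (ii) holds and $x$ is any integer vector in $C(w)$, then the problem and the ownership can be chosen so that $s_0$ is semi-active, $w^2=w^3=w^4=w$, and $\bar\mu(N_i)=x_i$ for all $i\in P$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pro:nec}, (i) implies (ii). Given (ii) and $x$, take the problem constructed above. By Lemmas~\ref{lem:upper} and~\ref{lem:lower},
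\[
w\leq w^2\leq w^3\leq w^4\leq w .
\]
Since $n\leq m$, we have $\bar\mu_z=C_z(s_0)-m=e_z$ for every job $z$, and so $\bar\mu(N_i)=x_i$.

It remains to check that $s_0$ is semi-active. A job of lag $0$ has no free period before its completion. The only such period of a late job is period $1$. By (P1)--(P5) and Lemma~\ref{lem:complete}(d), a late job is first on no machine, so moving one of its operations to period $1$ would change the scheme.
\end{proof}

The integrality conditions disappear if we may choose the unit of money. Recall that two games are \emph{strategically equivalent} if one is obtained from the other by multiplying by a positive number and adding an additive game.

\begin{corollary}
Let $(P,w)$ have rational worths, and let $k\in\{2,3,4\}$.
\begin{enumerate}[(a)]
\item The game $w$ is a positive multiple of a unit open shop scheduling game with repeated players $w^k$ if and only if it is monotonic and balanced.
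\item It is strategically equivalent to such a game if and only if it is balanced.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from Proposition~\ref{pro:nec}. If $w$ is balanced, its core is a non-empty rational polytope and contains a rational vector $x$. For (a), multiply $w$ and $x$ by a common denominator and apply Theorem~\ref{thm:main}. For (b), the game $S\mapsto w(S)+\lambda|S|$ is monotonic and balanced for every sufficiently large integer $\lambda$, and (a) applies to it.
\end{proof}

\section{Games with one job per player}
\label{sec:single}

We return to the game $(N,v^4)$, in which jobs and players coincide. Under \eqref{c4}, a job outside a coalition may change its route, provided that it finishes no later. It may thus be able to help either of two machines but not both. The next lemma shows that conflicts of this kind can follow any pattern.

\begin{lemma}
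\label{lem:graph}
Let $G$ be a finite simple graph in which every vertex $a$ is labelled by a non-empty set $S_a\subseteq P$. In time polynomial in $p$ and the size of $G$, one can construct a unit open shop problem with $P\subseteq N$ and semi-active $s_0$ such that, for every $T\subseteq P$,
\[
v^4(T)=\max\{|D| : D\text{ is independent in }G,\ S_a\subseteq T\text{ for all }a\in D\}.
\]
\end{lemma}

\begin{proof}
Number the edges $1,\ldots,f$. Number the vertices $1,\ldots,g$ so that $\beta(a)=\max S_a$ is non-decreasing in $a$. Put
\[
t_a=f+1+a,\qquad e_i=f+1+|\{a:\beta(a)\leq i\}|,\qquad E=f+1+g .
\]
Then
\begin{equation}
\label{eq:dates}
t_a\leq e_i\iff\beta(a)\leq i .
\end{equation}
Every $i\in P$ is a job with lag $e_i$. For each vertex $a$ and $1\leq t<t_a$ there is a job $z_{a,t}$ with lag $0$. These jobs are all distinct, except that $z_{a,t}=z_{a',t}$ when edge $t$ joins $a$ and $a'$. The plan is as follows.
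\begin{itemize}
\item For each vertex $a$, a machine $c_a$ processes $z_{a,1},\ldots,z_{a,t_a-1}$ and then the members of $S_a$ in increasing order. These operations, over all vertices, get distinct periods in $\{E+1,\ldots,K\}$. We take $K$ to be $E+1$ plus their number.
\item In period $t$, job $z_{a,t}$ is on a new machine with no other planned operation. It is pinned at $t+1,\ldots,E$.
\item Job $i\in P$ is pinned at $e_i+1,\ldots,E$. In each period of $\{E+1,\ldots,L\}$ in which it is not yet planned, it is on a new machine that opens at $E+1$.
\end{itemize}
The plan has polynomial size. Complete it by Lemma~\ref{lem:complete}. The only jobs with free periods before their completion are the jobs $i\in P$, which are free in periods $1,\ldots,e_i$. Every operation of $i$ has a predecessor on its machine whose period is at least $e_i$. Hence $s_0$ is semi-active.

Fix $T\subseteq P$, and let $D$ be an independent set with $S_a\subseteq T$ for all $a\in D$. For each $a\in D$ and $t<t_a$, exchange the periods of the operation of $z_{a,t}$ on $c_a$ and its operation in period $t$. Since $D$ is independent, no job takes part in two exchanges. Then move $\beta(a)$ to period $t_a$ on $c_a$. By \eqref{eq:dates} it is free in that period, and it overtakes only members of $S_a$.

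Let $d_i=|\{a\in D:\beta(a)=i\}|\leq E$. Job $i$ has vacated $d_i$ periods in $\{E+1,\ldots,K\}$. Fill them with its operations from periods $L-d_i+1,\ldots,L$, whose machines open at $E+1$, and advance its tail by $d_i$ periods. No completion time outside $T$ changes. The schedule belongs to $\AS^4(T)$, and so $v^4(T)\geq|D|$.

Conversely, let $s\in\AS^4(T)$. All periods up to $K$ are guarded against $T$, so pinned operations keep their periods. For $i\in P$, let $D_i$ be the set of vertices $a$ such that $i\in S_a$ and $i$ is processed on $c_a$ by period $E$ in $s$. By Lemma~\ref{lem:guard}(a), the only other operations of $i$ processed by period $E$ are its $E-e_i$ pinned ones. Therefore
\begin{equation}
\label{eq:gain}
C_i(s)\geq E+m-(E-e_i+|D_i|)=C_i(s_0)-|D_i| .
\end{equation}

Let $a\in D_i$. By \eqref{c1}, the position of $i$ on $c_a$ is at least $t_a$. Since $i$ is pinned at $e_i+1,\ldots,E$, its period there is at most $e_i$. So $\beta(a)\leq i$ by \eqref{eq:dates}, and $i\in S_a$ gives $i=\beta(a)$. It follows that the sets $D_i$ are disjoint. It also follows that the other members of $S_a$ are processed on $c_a$ after period $E$, so $i$ has overtaken all of them. If $i\in T$, then \eqref{c1} yields $S_a\subseteq T$.

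Let $D=\bigcup_{i\in T}D_i$. For $a\in D$ and $t<t_a$, job $z_{a,t}$ has position $t$ on $c_a$ and is processed there before period $E$. As it is pinned at $t+1,\ldots,E$, its period on $c_a$ is exactly $t$. If an edge $t$ joined two vertices of $D$, one job would be on two machines in period $t$. Hence $D$ is independent, and by \eqref{eq:gain} the savings of $T$ are at most $|D|$.
\end{proof}

In consequence, the failure of superadditivity found by \citet{acs21} is one instance of a general fact.

\begin{theorem}
\label{thm:sub}
A game $(P,w)$ is a subgame of $(N,v^4)$ for some unit open shop problem with integer initial starting times if and only if it is monotonic and integer valued. The initial schedule can be chosen semi-active.
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{pro:nec}. For sufficiency, take $w(S)$ vertices with label $S$ for each non-empty $S\subseteq P$, and join two vertices whenever their labels differ. A set of vertices is independent exactly when all its members have the same label. By Lemma~\ref{lem:graph}, $v^4(T)=\max_{S\subseteq T}w(S)=w(T)$ for all $T\subseteq P$.
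\end{proof}

\begin{theorem}
\label{thm:hard}
Given a unit open shop problem with semi-active initial schedule, where the number of machines is part of the input, it is NP-hard to compute $v^4(\{i\})$ for a given job $i$. It is coNP-hard to decide whether a given vector $y$ with $y(N)=v^4(N)$ satisfies $y_z\geq v^4(\{z\})$ for all $z\in N$.
\end{theorem}

\begin{proof}
Given a graph $G$ with $g$ vertices and an integer $0\leq\gamma\leq g$, it is NP-complete to decide whether $G$ has an independent set with more than $\gamma$ vertices \citep{k72}. Apply Lemma~\ref{lem:graph} with $P=\{1\}$. Then $v^4(\{1\})$ is the independence number of $G$, which proves the first claim.

In that problem $\bar\mu_1=e_1>g$. Obtain $y$ from $\bar\mu$ by transferring $\bar\mu_1-\gamma$ from job 1 to any other job. By Theorem~\ref{thm:acs}, $y(N)=v^4(N)$ and $y_z\geq v^4(\{z\})$ for all $z\neq1$. The inequality for job 1 holds if and only if the independence number is at most $\gamma$.
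\end{proof}

\citet{acs21} also study relaxed games, in which jobs outside a coalition need only keep their positions. For a single job this requirement is the same as \eqref{c1}, so Theorem~\ref{thm:hard} also holds for the relaxed version of $v^4$. Our proofs of Theorems~\ref{thm:main} and~\ref{thm:sub} use \eqref{c1} in full, and they use at least as many machines as jobs. We leave open the characterization of the relaxed games, and of the games on a fixed number of machines.

\end{document}
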